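# Tame Non-Expansive Mappings in Two-Time-Scale Stochastic Approximation: Exact Rate Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two-time-scale stochastic approximation with a non-expansive slow map, the best known bound on the mean square residual is $\mathcal O(k^{-1/4+\epsilon})$. The known lower bounds use a different map for each horizon. We ask how slow the algorithm can be on a single tame map, such as a semialgebraic one. For step sizes of order $k^{-\mathfrak a}$ and $k^{-\mathfrak b}$ in an explicit region, the squared time-averaged residual has worst-case decay exponent exactly
$$\min\{2(1-\mathfrak b),\ (1+\mathfrak a-\mathfrak b)/2,\ 1+\mathfrak b-2\mathfrak a\}.$$
The best exponent over all $0<\mathfrak a<\mathfrak b<1$ is $6/13$. For the last iterate we obtain $\mathcal O(k^{-4/9+\epsilon})$. The results rest on a sharp perturbation law: for a tame map, persistent errors of size $\delta$ sustain an average residual of at most $\mathcal O(\delta^{3/4-\epsilon})$. For a general non-expansive map this exponent is $1/2$.

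## 1. Introduction

Stochastic approximation (SA) computes fixed points from noisy evaluations. Its two-time-scale form couples two recursions:
$$
\begin{aligned}
x_{k+1}&=\mathcal P_{\mathcal X}\big(x_k+\alpha_k(f(x_k,y_k)-x_k+M_{k+1})\big),\\
y_{k+1}&=y_k+\beta_k(g(x_k,y_k)-y_k+M'_{k+1}).
\end{aligned}\tag{1}
$$
Here $x_k\in\mathbb R^{d_1}$, $y_k\in\mathbb R^{d_2}$, and $\mathcal P_{\mathcal X}$ is the projection onto a non-empty closed convex set, possibly all of $\mathbb R^{d_1}$. When $f$ is contractive in $x$ and $\beta_k\ll\alpha_k$, the iterate $x_k$ follows an equilibrium $x^*(y_k)$. The slower recursion is then an inexact Krasnoselskii–Mann (KM) iteration for $h(y)=g(x^*(y),y)$.

Chandak [6] proved that, for non-expansive $h$, the mean square residual $\mathbb E\|h(y_k)-y_k\|^2$ is $\mathcal O(1/(k\beta_k))$. Under his step size conditions this is at best $\mathcal O(k^{-1/4+\epsilon})$. Planar rotations show that $1/(k\beta_k)$ is sharp [14], but the angle must be chosen as a function of $k$.

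In an application the map stays fixed as $k$ grows, and it is usually built from polynomials, projections and similar operations. This suggests a question: **what is the worst rate of (1) on one fixed map of this kind?**

Our contributions are as follows.

1. We find the exact worst-case exponent of the time-averaged residual, in a step size region that contains that of [6]. It has three regimes, caused by flatness of $h$, by the noise in $x_k$, and by the lag of $x_k$.
2. We show that the best exponent over all $0<\mathfrak a<\mathfrak b<1$ is $6/13$.
3. We prove a last-iterate bound that improves on [6] for every schedule considered there. Its best exponent is $4/9$.
4. We prove that $3/4$ is the sharp exponent for the sensitivity of a tame KM flow to persistent errors.

Our exponents do not depend on the map or the dimension. Our constants depend on the map, as the rotations of [14] show they must, and we do not make them explicit.

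### 1.1. Related Work

Sarkar and Aggarwal [14] prove the horizon-dependent lower bound mentioned above. They also reach exponents $1/3$ and $1/2$ with different algorithms, which require smoothness and derivative information. We keep the algorithm (1) and assume only Lipschitz continuity of $f$ and $g$.

Tamizholi, Chandak and Singh [15] determine the optimal last-iterate rates for a single time-scale, again with horizon-dependent lower bounds. They leave improvement of the two-time-scale bounds open. General inexact KM iterations are studied in [5, 11]. We use the noise-averaging device of [4, 6].

Borwein, Li and Tam [3] obtain rates for exact iterations with semialgebraic data. They use Hölder error bounds, so their exponents depend on the problem. We instead prove a three-point inequality, which can be seen as a weak form of angle-boundedness [2]. It involves the accuracy certificates of Nemirovski, Onn and Rothblum [12].

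### 1.2. Outline and Notation

Section 2 states the results and Section 3 outlines the proofs. Section 4 treats gradient operators, Section 5 gives applications, and Section 6 concludes. Complete proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about $0$, and $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Constants $C$ may change from line to line.

A set or map is *tame* if it is globally subanalytic. Every semialgebraic map is tame. We use three standard facts [8, 9].

- **(T1)** A set defined from tame sets by a first-order formula is tame.
- **(T2)** A tame family of non-empty sets has a tame selection.
- **(T3)** If $\phi:(0,1)\to\mathbb R^n$ is tame, there is an integer $p\ge1$ such that, for small $s>0$, $\phi(s^p)$ is a convergent Laurent series with finitely many negative powers.

## 2. Tame Mappings in Slower Time-Scale

The initial point $(x_0,y_0)$ is deterministic.

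**Assumption 2.1.** There is $\mu\in[0,1)$ such that $f(\cdot,y)$ is a $\mu$-contraction for every $y$. Each $\phi\in\{f,g\}$ satisfies $\|\phi(x,y)-\phi(x',y')\|\le L(\|x-x'\|+\|y-y'\|)$.

Let $x^*(y)$ be the fixed point of $\mathcal P_{\mathcal X}(f(\cdot,y))$. It is $L_0$-Lipschitz, where $L_0=L/\mu'$ and $\mu'=1-\mu$.

**Assumption 2.2.** The map $h(y)=g(x^*(y),y)$ is non-expansive and tame, and its set $\mathcal Y^*$ of fixed points is non-empty.

**Assumption 2.3.** The sequences $M_{k+1},M'_{k+1}$ are martingale differences for the filtration $\mathcal F_k$ that they generate, and
$$\mathbb E[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\mathcal F_k]\le C(1+\|x_k\|^2+\|y_k\|^2).$$

**Assumption 2.4.** The step sizes are $\alpha_k=\alpha(k+K_1)^{-\mathfrak a}$ and $\beta_k=\beta(k+K_1)^{-\mathfrak b}$, where $0<\mathfrak a<\mathfrak b<1$, $K_1\ge1$ and $\alpha_0,\beta_0\in(0,1]$.

Tameness is the only hypothesis added to those of [6]. Define the residual and its time average by
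$$r_k=\|h(y_k)-y_k\|,\qquad \bar r_k=\frac1k\sum_{j=k}^{2k-1}r_j,$$
and define the exponents
$$\nu=\min\Big\{2(1-\mathfrak b),\ \frac{1+\mathfrak a-\mathfrak b}2,\ 1+\mathfrak b-2\mathfrak a\Big\},\qquad
\nu_0=\min\Big\{2(1-\mathfrak b),\ \frac{2\mathfrak a}3,\ 4(\mathfrak b-\mathfrak a)\Big\}.$$

**Theorem 2.5.** *Suppose that Assumptions 2.1–2.4 hold and that*
$$\mathfrak a+2\mathfrak b>2,\qquad 5\mathfrak b-4\mathfrak a>1.\tag{2}$$
*Then for every $\epsilon>0$ there is $C$ such that, for all $k\ge1$:*

*a) $\mathbb E[\bar r_k^2]\le Ck^{-\nu+\epsilon}$;*

*b) $\mathbb E[r_k^2]\le Ck^{-\nu_0+\epsilon}$.*

*Both bounds also hold with $\|x_j-x^*(y_j)\|$ in place of $r_j$. Moreover, $y_k$ converges almost surely to a point of $\mathcal Y^*$.*

The conditions $\mathfrak a>1/2$ and $2\mathfrak b\ge3\mathfrak a$ of [6] imply (2). In the next theorem, one instance serves for all $k$.

**Theorem 2.6.** *Fix step sizes satisfying Assumption 2.4.*

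*a) Let $\mathfrak a+2\mathfrak b>2$ and $\epsilon>0$. There is an instance satisfying Assumptions 2.1–2.3, with semialgebraic $f,g$, bounded noise and $d_2=3$, and there is $c>0$, such that $r_k^2\ge ck^{-\nu-\epsilon}$ for all $k\ge1$ on every sample path.*

*b) Let $\mathfrak a+2\mathfrak b\le2$. There is an instance satisfying Assumptions 2.1–2.3 for which $r_k\to\infty$ on every sample path.*

### Best Rate and Step Size Choice

If $\mathfrak a+2\mathfrak b>2$, then
$$\nu\le\frac{10}{13}\cdot\frac{1+\mathfrak a-\mathfrak b}2+\frac3{13}(1+\mathfrak b-2\mathfrak a)=\frac6{13}-\frac{\mathfrak a+2\mathfrak b-2}{13}<\frac6{13}.$$
The choice $\mathfrak a=8/13$, $\mathfrak b=9/13+\epsilon$ satisfies (2) and gives $\nu=6/13-\epsilon/2$ for small $\epsilon$. Hence **$6/13$ is the supremum of the exponents that can be guaranteed for $\mathbb E[\bar r_k^2]$ on every tame instance.**

For the last iterate, Theorem 2.5 b) is sharp when $\mathfrak a+3\mathfrak b\ge3$ and $3\mathfrak b-2\mathfrak a\ge1$, since then $\nu_0=\nu$. Elsewhere we do not know the exact last-iterate exponent. Its best value lies in $[4/9,6/13]$.

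### Comparison with Earlier Rates

The table lists exponents, ignoring $\epsilon$. The first row is the schedule recommended in [6].

| $(\mathfrak a,\mathfrak b)$ | Bound of [6] | Last iterate, $\nu_0$ | Time average, $\nu$ (exact) |
|---|---|---|---|
| near $(1/2,\,3/4)$ | $1/4$ | $1/3$ | $3/8$ |
| $(2/3,\,7/9)$ | not covered | $4/9$ | $4/9$ |
| near $(8/13,\,9/13)$ | not covered | $4/13$ | $6/13$ |

### 2.1. Persistent Errors

Translate coordinates so that $0\in\mathcal Y^*$, and put $T=I-h$. Then $T$ is 2-Lipschitz and $T0=0$. Non-expansiveness of $h$ is equivalent to
$$Q(y,y'):=\langle Ty-Ty',y-y'\rangle\ge\tfrac12\|Ty-Ty'\|^2.\tag{3}$$

Theorem 2.5 follows from a deterministic estimate.

**Theorem 2.7.** *Let $h$ be tame and non-expansive with $h(0)=0$, and let $\epsilon>0$. There is $C$ such that, for all $\tau\ge1$, $R>0$ and Lipschitz paths $z:[0,\tau]\to B_R$,*
$$\frac1\tau\int_{\tau/2}^\tau\|Tz\|\,dt\le C\tau^\epsilon\Big(\frac R\tau+\frac{(R\delta)^{1/2}}{\tau^{1/4}}+R^{1/4}\delta^{3/4}\Big),\tag{4}$$
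*where $e=\dot z+Tz$ and $\delta=\tau^{-1}\int_0^\tau\|e\|\,dt$.*

Suppose a path stays in a fixed ball and $\|e\|\le\delta\le1$. Applying (4) on windows of length $1/\delta$ shows that its long-run average residual is $\mathcal O(\delta^{3/4-\epsilon})$. Appendix C.4 shows that $3/4$ cannot be increased, and that no exponent above $1/2$ holds without tameness.

## 3. Proof Outline

A bounded path can keep a large speed only by circulating. For three points $y_0,y_1,y_2$, we measure circulation by
$$A=\langle Ty_0-Ty_1,\ y_1-y_2\rangle.$$

The idea is that, for a tame map, arbitrarily slow rotations belong to a one-parameter family along which the angular speed changes. Monotonicity permits such a change only if $Q$ is large enough between members of the family. Points visited by a long path with small errors have small mutual $Q$, and this limits their circulation.

To formalize the last statement, define the gap of a probability measure $\pi$ on $B_R$, following [12], by
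$$\operatorname{gap}_R(\pi)=\sup_{w'\in B_R}\int\langle Tw,w-w'\rangle\,d\pi(w)=\int\langle Tw,w\rangle\,d\pi+R\Big\|\int Tw\,d\pi\Big\|.$$
For $R,q>0$ and $m\ge1$, call $y$ *$(R,q,m)$-balanced* if some such $\pi$ has $\operatorname{gap}_R(\pi)\le q$ and $\pi(\{y\})\ge1/m$.

**Lemma 3.1.** *a) Being $(R,q,m)$-balanced is a tame condition on $(y,R,q,m)$.*

*b) If $y$ is $(R,q,m)$-balanced and $y'$ is $(R',q',m')$-balanced, then*
$$Q(y,y')\le mm'(q+q')\max\{R/R',R'/R\}.$$

*c) If $\operatorname{gap}_R(\pi)\le q$, there is a continuous function $m\ge1$ on $\operatorname{supp}\pi$, with $\int m\,d\pi\le2d_2+3$, such that every $y\in\operatorname{supp}\pi$ is $(R,q,m(y))$-balanced.*

The key step is the following inequality.

**Lemma 3.2.** *There are $C,N>0$, depending only on $h$, with the following property. Let $y_i$ be $(R,q,m_i)$-balanced for $i=0,1,2$. Let $\Delta_y$ and $\Delta_T$ be the diameters of $\{y_i\}$ and $\{Ty_i\}$. Then, for all $\eta\in(0,1]$,*
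$$|A|\le\eta\,\Delta_y\Delta_T+C\eta^{-N}\sum_{i<j}\sqrt{q\,m_im_j\,Q(y_i,y_j)}.$$

We obtain Theorem 2.7 by applying this inequality to triangles inscribed in the path, at every dyadic time lag.

To pass to (1), we average out the slow noise as in [4, 6]. Put $U_0=0$, $U_{k+1}=(1-\beta_k)U_k+\beta_kM'_{k+1}$ and $z_k=y_k-U_k$. Then
$$z_{k+1}=z_k+\beta_k(-Tz_k+e_k),\qquad e_k=g(x_k,y_k)-h(z_k).\tag{5}$$
Define
$$W_k=\|x_k-x^*(z_k)\|,\qquad R_k=1+\max_{j\le k}\|z_j\|,\qquad\rho_k=|R_k|_2,\qquad\gamma_k=\beta_k/\alpha_k.$$
Note that $\|e_k\|\le L(W_k+\|U_k\|)$. The next lemma splits this error into a noise term and a lag term proportional to the residual.

**Lemma 3.3.** *For all $k\ge1$,*
$$W_k+\|U_k\|\le\zeta_k+C\gamma_k\sum_{k/2\le j<k}\omega_{jk}\|Tz_j\|,\qquad|\zeta_k|_2\le C\sqrt{\alpha_k}\,\rho_k.$$
*The weights $\omega_{jk}\ge0$, defined for $k/2\le j<k$, are deterministic and have uniformly bounded row and column sums.*

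Theorem 2.7 bounds the residual by the error, and Lemma 3.3 bounds the error by the residual. Alternating them gives the exponent $\nu$ relative to $\rho_k$. That estimate is then strong enough to show that $\rho_k$ is bounded.

## 4. Gradient Operators in Slower Time-Scale

The second and third terms of $\nu$ come from rotation. They disappear for gradient operators, where the standard descent argument (see [13]) replaces Theorem 2.7.

**Proposition 4.1.** *Suppose that Assumptions 2.1–2.4 hold, except possibly tameness. If $T$ is a gradient and $\mathfrak a+2\mathfrak b>2$, then*
$$\frac1k\sum_{j=k}^{2k-1}\mathbb E[r_j^2]\le Ck^{-2(1-\mathfrak b)}.$$

Taking $\mathfrak a=2/3$ and $\mathfrak b$ slightly larger gives $\mathcal O(k^{-2/3+\epsilon})$. The proof is in Appendix D.

## 5. Applications

### 5.1. Strongly Monotone Games with Linear Constraints

Let $F$ be tame, $L_F$-Lipschitz and $\mu_F$-strongly monotone. Let $\mathcal X$ be tame, and let $B\ne0$ be a matrix. To steer a game with pseudo-gradient $F$ to the constraint $Bx=b_0$, take
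$$f(x,y)=x-\frac{\mu_F}{L_F^2}\big(F(x)+B^\top y\big),\qquad g(x,y)=y+\frac{2\mu_F}{\|B\|^2}(Bx-b_0).$$
This type of iteration is studied in [7], with an exponent near $1/4$. Its slow operator need not be a gradient.

**Corollary 5.1.** *Suppose that $Bx^*(y)=b_0$ has a solution and that Assumption 2.3 holds. With $(\mathfrak a,\mathfrak b)=(2/3,7/9)$, we have $\mathbb E\|Bx_k-b_0\|^2=\mathcal O(k^{-4/9+\epsilon})$. With suitable exponents near $(8/13,9/13)$, the time average of $\|Bx_k-b_0\|$ has mean square $\mathcal O(k^{-6/13+\epsilon})$.*

*Proof.* The map $f$ is contractive in $x$. Adding the variational inequalities for $x^*(y)$ and $x^*(y')$ gives
$$\mu_F\|x^*(y)-x^*(y')\|^2\le-\langle B(x^*(y)-x^*(y')),y-y'\rangle,$$
which implies (3). The map $x^*$ is tame by (T1), and hence so is $h$. Finally, $\|Bx_k-b_0\|\le C(r_k+\|x_k-x^*(y_k)\|)$, so Theorem 2.5 applies. ∎

### 5.2. Minimax and Lagrangian Optimization

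In the minimax and Lagrangian problems of [6, Sections 5.1 and 5.3], $T$ is a multiple of the gradient of the value function and of the dual function, respectively. When a solution exists, Proposition 4.1 gives the time-averaged rate $\mathcal O(k^{-2/3+\epsilon})$ for both algorithms.

## 6. Conclusion

On a fixed tame map, (1) converges polynomially faster than the horizon-dependent lower bounds suggest. Noise and lag in the faster iterate can still sustain a slow rotation, and together they limit the best exponent to $6/13$. It remains open whether $\nu$ is also the last-iterate exponent when $\nu_0<\nu$.

## Appendix A. Proofs Required for Theorem 2.7

### A.1. Proof for Lemma 3.1

**a)** Write $\pi$ as a mixture of the point mass at $y$, with weight $1/m$, and a probability measure $\pi'$. The gap depends on $\pi'$ only through the mean of $(Tw,\langle Tw,w\rangle)\in\mathbb R^{d_2+1}$. By Carathéodory's theorem, $\pi'$ may be taken to have at most $d_2+2$ atoms. Now apply (T1).

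**b)** Let $\pi,\pi'$ be the measures in the definition for $y,y'$. Since $Q\ge0$,
$$\frac{Q(y,y')}{mm'}\le\iint\big(\langle Tw,w-w'\rangle+\langle Tw',w'-w\rangle\big)\,d\pi(w)\,d\pi'(w').$$
Because $\langle Tw,w\rangle\ge0$, the first term integrates to at most $q\max\{1,R'/R\}$. The second term is symmetric.

**c)** Let $X(w)$ be $(Tw,\langle Tw,w\rangle)$ minus its $\pi$-mean. Let $K$ be the convex hull of the compact set $X(\operatorname{supp}\pi)$, and work in its linear span, of dimension $n\le d_2+1$. If $n=0$, take $m=1$.

Otherwise $0$ is interior to $K$. Indeed, a linear functional that is non-positive on $K$ has mean zero, so it vanishes on $K$. Thus the polar $K^\circ$ is compact with non-empty interior.

As in Auerbach's lemma, choose $v_1,\dots,v_n\in K^\circ$ with maximal absolute determinant. By Cramer's rule, every element of $K^\circ$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Put $\lambda(y)=\sum_i|\langle v_i,X(y)\rangle|$. The bipolar theorem gives $-X(y)\in\lambda(y)K$. So there is a probability measure $\pi'$ on $\operatorname{supp}\pi$ with
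$$X(y)+\lambda(y)\int X\,d\pi'=0.$$
Mixing the point mass at $y$ with $\pi'$ in the ratio $1:\lambda(y)$ gives a measure with the same gap as $\pi$. We may therefore take $m=1+\lambda$.

Each $\langle v_i,X\rangle$ is at most $1$ and has mean zero, so its absolute value has mean at most $2$. Hence $\int m\,d\pi\le1+2n$. ∎

### A.2. Proof for Lemma 3.2

Write $p_i=Ty_i$, $Q_{ij}=Q(y_i,y_j)$ and $S=\sum_{i<j}\sqrt{qm_im_jQ_{ij}}$. Let $c(\eta)$ be the minimum of $1$ and the infimum of $S/|A|$ over all configurations in the lemma with $|A|>\eta\Delta_y\Delta_T$. This function is tame and non-decreasing. If it is positive on $(0,1]$, then (T3) gives $c(\eta)\ge\eta^N/C$, and the lemma follows.

Suppose instead that $c(\eta)=0$ for some $\eta$. By (T2) and (T3), there is a family of such configurations, indexed by $s\downarrow0$, with $S=o(|A|)$ and with all of $y_i,p_i,m_i,R,q$ given by convergent Laurent series.

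**Step 1: $p_0-p_1$ and $y_0-y_1$ have different orders.** Lemma 3.1 b) gives $Q_{ij}\le2qm_im_j$. Hence $Q_{ij}\le\sqrt2S=o(|A|)$. Since $|A|\le\Delta_y\Delta_T$, (3) gives $\Delta_T^2=o(\Delta_y\Delta_T)$, that is, $\Delta_T=o(\Delta_y)$.

Put $A^*=\langle p_1-p_2,y_0-y_1\rangle$. Then
$$A+A^*=Q_{02}-Q_{01}-Q_{12}=o(|A|).$$
So both $|A|$ and $|A^*|$ are comparable to $\Delta_y\Delta_T$. It follows that $\|p_0-p_1\|\asymp\Delta_T$ and $\|y_0-y_1\|\asymp\Delta_y$. Let $\kappa_T$ and $\kappa_y$ be the leading exponents of $p_0-p_1$ and $y_0-y_1$. Then $\kappa_T>\kappa_y$.

**Step 2: monotonicity along the family.** For $i\ne j$ and $|u|\le1$, let
$$F(s,u)=Q(y_i(se^u),y_j(s))\ge0,\qquad F^*(s)=\max_{|u|\le1}F(s,u).$$
Replacing $s$ by $se^u$ changes $R,q,m_i$ by bounded factors. Lemma 3.1 b) therefore gives $F^*\le Cqm_im_j$.

Unless $F\equiv0$, we can write $F=s^l(\phi(u)+sG(s,u))$, where $l$ is an integer, $\phi\not\equiv0$, and $\phi,G$ are analytic near $\{0\}\times[-1,1]$. Hence $|F_{uu}|\le CF^*$ for small $s$.

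We now argue as for Glaeser's inequality [10]. Taylor's formula and $F\ge0$ give
$$|F_u(s,0)|\le Q_{ij}/u+CuF^*\qquad(0<u\le1).$$
Since $Q_{ij}\le F^*$, optimizing over $u$ yields $|F_u(s,0)|\le C\sqrt{Q_{ij}F^*}\le CS$. With $\partial=s\,d/ds$, this reads
$$b_{ij}:=\langle\partial p_i,y_i-y_j\rangle+\langle p_i-p_j,\partial y_i\rangle=\mathcal O(S)=o(|A|).$$

**Step 3: contradiction.** Direct expansion gives
$$b_{02}-b_{01}-b_{12}=\langle\partial(p_0-p_1),y_1-y_2\rangle+\langle p_1-p_2,\partial(y_0-y_1)\rangle.$$
A Laurent series $v$ with leading exponent $\kappa$ satisfies $\partial v=\kappa v+o(\|v\|)$. So the right side equals
$$\kappa_TA+\kappa_yA^*+o(|A|)=(\kappa_T-\kappa_y)A+o(|A|).$$
The left side is $o(|A|)$, which contradicts $\kappa_T>\kappa_y$. ∎

### A.3. Proof for Theorem 2.7

Let $\Lambda$ be the expression in parentheses in (4). Since $\|Tz\|\le2R$, we may assume $\delta\le R$. Put $q=2R^2/\tau+2R\delta$. Then
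$$\delta+\sqrt{q/\tau}+q^{1/4}\delta^{1/2}\le C\Lambda.\tag{6}$$

For $w'\in B_R$,
$$\langle Tz,z-w'\rangle=-\tfrac12\tfrac d{dt}\|z-w'\|^2+\langle e,z-w'\rangle.$$
Integrating shows that the occupation measure of $z$ has gap at most $q$. By Lemma 3.1 c), each $z(t)$ is $(R,q,m(t))$-balanced, where $\tau^{-1}\int_0^\tau m\le2d_2+3$.

Let $V=\|Tz\|+\|e\|$, so that $\|\dot z\|\le V$, and let $\bar V(a)=\tau^{-1}\int_{a\tau}^\tau V$. Fix $\theta>0$ and $a\ge0$ with $a+3\theta\le1/2$. Constants may depend on $\theta$. Write $\bar V=\bar V(a)$, and for $0<\ell\le\theta\tau$ define
$$\operatorname{Av}\phi=\frac1\tau\int_{(a+3\theta)\tau}^\tau\phi(t)\,dt,\qquad[\phi]_\ell(t)=\frac1\ell\int_0^\ell\|\phi(t-s)\|\,ds.$$
Then $\operatorname{Av}[V]_\ell\le\bar V$, $\operatorname{Av}[e]_\ell\le\delta$ and $\operatorname{Av}[m]_\ell\le C$.

**Step 1: speed in terms of circulation.** Let $u_s=(z(t)-z(t-s))/s$. For almost every $s$,
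$$\frac d{ds}\|u_s\|^2=\frac2{s^3}\int_0^s\langle\dot z(t-s)-\dot z(t-s'),\ z(t)-z(t-s)\rangle\,ds'.$$
Let $A(t,s,s')$ be the circulation of the triple $(z(t-s'),z(t-s),z(t))$, and put
$$K_\ell(t)=\ell^{-3}\int_0^\ell\!\!\int_0^\ell|A(t,s,s')|\,ds\,ds'.$$
Substituting $\dot z=-Tz+e$ and integrating over $s\in[\ell/2,\ell]$ gives
$$\|u_{\ell/2}\|\le\|u_\ell\|+C\sqrt{K_\ell}+C\sqrt{[e]_\ell[V]_\ell}.\tag{7}$$
At the largest and smallest lags we will use
$$\|u_{\theta\tau}\|\le CR/\tau,\qquad\|Tz(t)\|\le\|u_\ell\|+[e]_\ell+2\ell[V]_\ell.\tag{8}$$

**Step 2: dissipation.** Put $D(t,t')=Q(z(t),z(t'))/\|z(t)-z(t')\|$, with $0/0=0$. For a fixed lag $s\le\ell$ and almost every $t$,
$$D(t,t-s)\le-\tfrac d{dt}\|z(t)-z(t-s)\|+\|e(t)\|+\|e(t-s)\|.$$
Integrate from $t_0$ to $\tau$, and average over $t_0\in[(a+\theta)\tau,(a+2\theta)\tau]$. This gives
$$\frac1\tau\int_{(a+2\theta)\tau}^\tau D(t,t-s)\,dt\le C\bar D_\ell,\qquad\bar D_\ell:=\delta+\ell\bar V/\tau.$$
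Let $D_\ell(t)$ be the average, over $(s,s')\in[0,\ell]^2$, of the sum of $D$ over the three pairs from $\{t,t-s,t-s'\}$. By Fubini's theorem, $\operatorname{Av}D_\ell\le C\bar D_\ell$.

**Step 3: two bounds on the circulation.** Each triangle in $K_\ell$ has diameter at most $\ell[V]_\ell$. So the average of each $Q_{ij}$ over $(s,s')$ is at most $\ell[V]_\ell D_\ell$.

By (3), $|A|\le\Delta_y\sqrt{2Q_{01}}$, and hence $K_\ell\le C[V]_\ell^{3/2}(\ell D_\ell)^{1/2}$. Hölder's inequality gives
$$\operatorname{Av}\sqrt{K_\ell}\le C\bar V^{3/4}(\ell\bar D_\ell)^{1/4}.\tag{9}$$

For $i\ne j$, the average of $m_im_j$ over $(s,s')$ is $[m]_\ell^2$ or $m(t)[m]_\ell$. Lemma 3.2 and the Cauchy–Schwarz inequality therefore give
$$K_\ell\le C\eta(V+[V]_\ell)^2+C\eta^{-N}(m+[m]_\ell)\big(q[V]_\ell D_\ell/\ell\big)^{1/2}.$$
Take square roots and apply Hölder's inequality with exponents $2,4,4$:
$$\operatorname{Av}\sqrt{K_\ell}\le C\eta^{1/2}\bar V+C\eta^{-N/2}\big(q\bar V\bar D_\ell/\ell\big)^{1/4}.\tag{10}$$

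There are two cases.

- If $\ell\bar V/\tau\ge\delta$, the last term of (10) is at most $C\eta^{-N/2}\bar V^{1/2}(q/\tau)^{1/4}$.
- Otherwise $\bar D_\ell\le2\delta$. The product of that term and the right side of (9) is then at most $C\eta^{-N/2}\bar Vq^{1/4}\delta^{1/2}$, and the smaller of the two is at most the square root of this product.

In both cases, (6) and Young's inequality give
$$\operatorname{Av}\sqrt{K_\ell}\le C\eta^{1/2}\bar V+C\eta^{-N/2}\sqrt{\bar V\Lambda}\le C\eta^{1/2}\bar V+C\eta^{-N-1}\Lambda.$$
The same bound holds for $\operatorname{Av}\sqrt{[e]_\ell[V]_\ell}\le\sqrt{\delta\bar V}$.

**Step 4: iteration.** Apply (7) with $\ell=\theta\tau,\ \theta\tau/2,\dots$ until the lag is at most $\eta$. Together with (8), this gives
$$\bar V(a+3\theta)\le C\log(2\tau/\eta)\big(\eta^{1/2}\bar V(a)+\eta^{-N-1}\Lambda\big).$$
Choose $\kappa=\epsilon/(N+2)$ and $\eta=\tau^{-\kappa}$. Then
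$$\bar V(a+3\theta)\le C\tau^{-\kappa/4}\bar V(a)+C\tau^\epsilon\Lambda.$$
Take $n=\lceil4/\kappa\rceil$ and $\theta=1/(6n)$, and iterate $n$ times from $\bar V(0)\le3R$. We obtain $\bar V(1/2)\le CR/\tau+C\tau^\epsilon\Lambda$, which proves (4). ∎

## Appendix B. Proofs Required for Theorem 2.5

### B.1. Proof for Lemma 3.3

Let $\sigma_k=\rho_k+\max_{j\le k}(|W_j|_2+|U_j|_2)$. This is finite and non-decreasing, and $|M_{k+1}|_2+|M'_{k+1}|_2\le C\sigma_k$.

Write $\hat x=x^*(z_k)$. The vector $f(\hat x,z_k)-\hat x$ is normal to $\mathcal X$ at $\hat x$, so $\hat x=\mathcal P_{\mathcal X}(\hat x+\alpha_k(f(\hat x,z_k)-\hat x))$. Hence
$$W_{k+1}\le\|\xi_k+\alpha_kM_{k+1}\|+L_0\|z_{k+1}-z_k\|,$$
where $\xi_k=(1-\alpha_k)(x_k-\hat x)+\alpha_k(f(x_k,y_k)-f(\hat x,z_k))$ satisfies
$$\|\xi_k\|\le(1-\mu'\alpha_k)W_k+L\alpha_k\|U_k\|.$$

Define $l_0=W_0$ and
$$\tilde l_k=(1-\mu'\alpha_k)l_k+L\alpha_k\|U_k\|,\qquad l_{k+1}=\tilde l_k+L_0\|z_{k+1}-z_k\|,\qquad n_k=(W_k-l_k)_+.$$
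The function $\xi\mapsto(\|\xi\|-\tilde l_k)_+^2$ is the squared distance to a ball, so its gradient is 2-Lipschitz. It is at most $(1-\mu'\alpha_k)n_k^2$ at $\xi_k$, and at least $n_{k+1}^2$ at $\xi_k+\alpha_kM_{k+1}$. Since $\xi_k$ and $\tilde l_k$ are $\mathcal F_k$-measurable,
$$|n_{k+1}|_2^2\le(1-\mu'\alpha_k)|n_k|_2^2+C\alpha_k^2\sigma_k^2.$$
Similarly, $|U_{k+1}|_2^2\le(1-\beta_k)|U_k|_2^2+C\beta_k^2\sigma_k^2$. Solving these recursions, with $\mathfrak a<\mathfrak b<1$, gives $|n_k|_2+|U_k|_2\le C\sqrt{\alpha_k}\sigma_k$.

By (5), $W_k\le l_k+n_k$ and $\gamma_k\to0$, for all large $k$ we have
$$l_{k+1}\le(1-\mu'\alpha_k/2)l_k+C\alpha_k\big(n_k+\|U_k\|+\gamma_k\|Tz_k\|\big).$$
Unroll this with $\omega_{jk}=\alpha_j\prod_{j<i<k}(1-\mu'\alpha_i/2)$. These weights satisfy
$$\sum_{j<k}\omega_{jk}\le2/\mu',\qquad\sum_{j<k\le2j}\omega_{jk}\le2\alpha_j/(\mu'\alpha_{2j})\le C,$$
where the first sum is over $j$ and the second over $k$. The initial term and the terms with $j<k/2$ have total $L^2$ norm $\mathcal O(k^{-p}\sigma_k)$ for every $p$. This proves the lemma with $\sigma_k$ in place of $\rho_k$.

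Since $\|Tz_j\|\le2R_j$, it follows that $|W_k|_2+|U_k|_2\le\sigma_k/2$ for large $k$. Thus $\sigma_k\le\rho_k+C+\sigma_k/2$, and so $\sigma_k\le C\rho_k$. ∎

### B.2. Proof for Theorem 2.5

Put $\mathfrak c=1-\mathfrak b$ and $\mathfrak s=\mathfrak b-\mathfrak a$. Then (2) says that $\mathfrak a>2\mathfrak c$ and $4\mathfrak s>\mathfrak c$, and
$$\nu=\min\{2\mathfrak c,\ (\mathfrak a+\mathfrak c)/2,\ \mathfrak c+2\mathfrak s\}>3\mathfrak c/2.$$
Also put $\mathfrak d(\theta)=\min\{\mathfrak a,\theta+2\mathfrak s\}$.

Let $t_k=\sum_{j<k}\beta_j$, and let $z(t)$ interpolate the values $z(t_k)=z_k$ linearly. Put $E_j=W_j+\|U_j\|+\beta_j\|Tz_j\|$. On $(t_j,t_{j+1})$, (5) gives
$$\|e(t)\|+\|Tz(t)-Tz_j\|\le CE_j.\tag{11}$$
Since $r_j+\|x_j-x^*(y_j)\|\le\|Tz_j\|+CE_j$, it suffices to bound $\|Tz_j\|$ and $E_j$.

**Time averages.** Call $\theta\ge0$ *valid* if, for every $\kappa\in(0,1)$,
$$\Big|\frac1k\sum_{\kappa k\le j<k}\|Tz_j\|\Big|_2=\mathcal O(k^{-\theta/2}\rho_k).$$
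Since $\rho_k$ is non-decreasing, it is enough to check $\kappa=3/4$. The value $0$ is valid.

If $\theta$ is valid, Lemma 3.3 and $\beta_j\le\gamma_j$ give, for every $\kappa$,
$$\Big|\frac1k\sum_{\kappa k\le j<k}E_j\Big|_2=\mathcal O(k^{-\mathfrak d(\theta)/2}\rho_k).\tag{12}$$

Apply Theorem 2.7 to each sample path on $[t_{\lfloor k/3\rfloor},t_k]$, with $R=R_k$. This interval has length $\tau\asymp k^{\mathfrak c}$. Its second half contains $[t_j,t_{j+1}]$ for $3k/4\le j<k$, because the steps decrease. By (11) and (12), $|\delta|_2=\mathcal O(k^{-\mathfrak d(\theta)/2}\rho_k)$. Taking $L^2$ norms in (4) and using Hölder's inequality shows that every non-negative number below
$$\Psi(\theta)=\min\{2\mathfrak c,\ (\mathfrak c+\mathfrak d(\theta))/2,\ 3\mathfrak d(\theta)/4\}$$
is valid.

For $\theta<\nu$ we have $\Psi(\theta)>\theta$. This follows from $3\mathfrak a/4>(\mathfrak a+\mathfrak c)/2\ge\nu$ and $\theta<\mathfrak c+2\mathfrak s<6\mathfrak s$. Since $\Psi$ is continuous, the supremum of the valid numbers is at least $\nu$.

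**Boundedness.** We have $\nu+2\mathfrak s>2\mathfrak c$, so some valid $\theta$ has $\mathfrak d(\theta)>2\mathfrak c$. Non-expansiveness and (5) give $\|z_{j+1}\|\le\|z_j\|+\beta_j\|e_j\|$. By (12),
$$\rho_{2k}\le\rho_k+Ck^{\mathfrak c-\mathfrak d(\theta)/2}\rho_{2k}.$$
The coefficients are summable along powers of two, so $\sup_k\rho_k<\infty$. Since $\mathfrak d(\theta)\ge\theta$ for $\theta\le2\mathfrak c$, part a) follows.

**Last iterate.** Put $p(t)=Tz(t)$. By (3), $2\langle\dot p,e-p\rangle\ge\|\dot p\|^2$ almost everywhere. Hence $\frac d{dt}\|p\|^2\le\|e\|^2$, a continuous form of an inequality in [6, 11].

Consider $[t_k-\tau,t_k]$ with $1\le\tau\le t_k$. By (4), at some time in this interval $\|p\|\le C\tau^\epsilon\Lambda$. Young's inequality gives $\Lambda^2\le C(R_k^2/\tau^2+\tau\delta^2)$, and $\tau\delta^2\le\int\|e\|^2$. Therefore
$$\|Tz_k\|^2\le C\tau^{2\epsilon}\Big(\frac{R_k^2}{\tau^2}+\int_{t_k-\tau}^{t_k}\|e\|^2\,dt\Big).$$

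Suppose that $|Tz_k|_2^2=\mathcal O(k^{-\theta})$, as holds for $\theta=0$. Lemma 3.3 gives $|E_k|_2^2=\mathcal O(k^{-\mathfrak d(\theta)})$. Take $\tau=k^u$ with $u$ just below $\min\{\mathfrak c,\mathfrak d(\theta)/3\}$. For large $k$, the interval involves only indices $j\ge k/2$. We obtain every exponent below $\min\{2\mathfrak c,2\mathfrak d(\theta)/3\}$. This continuous function exceeds $\theta$ whenever $\theta<\nu_0$, which proves part b).

**Convergence.** Summing (12) over dyadic blocks shows that $\sum_j\beta_j\|e_j\|<\infty$ almost surely. On this event, $\|z_k-y^*\|$ converges for every $y^*\in\mathcal Y^*$. Fatou's lemma gives $\liminf_k\|Tz_k\|=0$ almost surely. So some cluster point of $z_k$ lies in $\mathcal Y^*$, and $z_k$ converges to it.

Finally, (2) implies $\mathfrak b>2/3$, so $\sum_k\beta_k^2|M'_{k+1}|_2^2<\infty$. By the Robbins–Siegmund theorem, $\|U_k\|^2$ converges almost surely. The limit is $0$ because $|U_k|_2\to0$. ∎

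## Appendix C. Proof for Theorem 2.6

The examples use no projection, and $M'_k=0$. We keep the notation $\mathfrak c,\mathfrak s,t_k$.

### C.1. The Slow Map

Fix integers $l\ge3$, $m=2l-3$ and $1\le n\le m/2$. On
$$\Omega=\{(s,w)\in\mathbb R\times\mathbb C:\ 0\le s\le s_*,\ |w|\le s^l\},$$
define
$$T(s,w)=\big(s^{m+1},\ (s^{2n}+is^n)w\big).$$
The flow of $-T$ rotates about the $s$-axis, more slowly as $s$ decreases.

We check (3) on $\Omega$ for small $s_*$. Take two points with $s'\le s$, and put $\Delta s=s-s'$ and $\Delta w=w-w'$. The first component of $\Delta T$ lies between $s^m\Delta s$ and $(m+1)s^m\Delta s$. The second is $(s^{2n}+is^n)\Delta w+\chi$, where $|\chi|\le3ns^{n+l-1}\Delta s$. Hence, for small $s_*$,
$$Q-\tfrac12\|\Delta T\|^2\ge\tfrac12s^m(\Delta s)^2+\tfrac14s^{2n}|\Delta w|^2-Cs^{n+l-1}\Delta s\,|\Delta w|.$$
Since $2l-2=m+1$, this quadratic form is non-negative when $s_*$ is small.

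Aschenbrenner and Fischer [1] proved that a semialgebraic Lipschitz map from a subset of a Euclidean space into a Euclidean space has a semialgebraic extension to the whole space, with the same Lipschitz constant. We use this to extend $h=I-T$ to $\mathbb R^3$. Note that $h(0)=0$. We also use it to extend the Lipschitz map
$$v(s,w)=(s^{2n}-ls^m)w.$$

### C.2. Proof for Part a)

Let $x=(x',x'')\in\mathbb C^2$ and $f(x,y)=(0,w)$, so that $x^*(y)=(0,w)$. Let $\Pi_\varrho$ be the projection onto the disc of radius $\varrho$ about $0$. Define
$$g(x,y)=h(y)+\big(0,\ \Pi_{\|x-x^*(y)\|}\,v(y)\big).$$
This map is Lipschitz and semialgebraic, and $g(x^*(y),y)=h(y)$. Take $x_0'=1$ and $M_{k+1}=(\pm ix_k'/|x_k'|,0)$, with independent fair signs.

While $y_k\in\Omega$ and $|v(y_k)|\le\|x_k-x^*(y_k)\|$, the slow recursion is
$$s_{k+1}=s_k(1-\beta_ks_k^m),\qquad w_{k+1}=w_k(1-\beta_kc_k),\qquad c_k=ls_k^m+is_k^n.\tag{13}$$
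We study the solution of (13) with $w_0=s_0^l/2$ and $s_0>0$ small, and verify both conditions along it.

**The slow iterate.** We have $m\beta_k\le s_{k+1}^{-m}-s_k^{-m}\le2m\beta_k$. Hence, for $k\ge1$,
$$s_k\asymp k^{-\mathfrak c/m},\qquad s_k\le\min\{s_0,(mt_k)^{-1/m}\}.\tag{14}$$
At each step, $\log(|w_k|/s_k^l)$ changes by $\mathcal O(\beta_k^2s_0^2)$. These changes are summable because $\mathfrak b>2/3$. For small $s_0$, it follows that $s_k^l/4\le|w_k|\le s_k^l$. Thus $y_k\in\Omega$, and
$$r_k^2\ge s_k^{2n}|w_k|^2\ge c\,k^{-2\mathfrak c(n+l)/m}.\tag{15}$$

**The noise.** We have $|x'_{k+1}|^2=(1-\alpha_k)^2|x_k'|^2+\alpha_k^2$. By induction, $|x_k'|^2\ge\alpha_k/2$.

**The lag.** Put $\xi_k=(x_k''-w_k)/w_k$, and choose $x_0''$ so that $\xi_0=i/4$. Then
$$\xi_{k+1}=(1-\alpha_k)\xi_k+\beta_kc_k(1+\xi_{k+1}).$$
For small $s_0$ we have $|c_k|\le2s_k^n$ and $5\beta_k|c_k|\le\alpha_k$. Induction gives $|\xi_k|\le1/4$, and hence $\operatorname{Im}(c_k(1+\xi_{k+1}))\ge s_k^n/2$. Since $\gamma_ks_k^n$ decreases, a second induction gives $\operatorname{Im}\xi_k\ge\gamma_ks_k^n/2$. Therefore
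$$\|x_k-x^*(y_k)\|\ge\max\big\{\sqrt{\alpha_k/2},\ \gamma_ks_k^n|w_k|/2\big\}.$$

**Choice of parameters.** We have $|v(y_k)|\le(l+1)s_k^{2n}|w_k|$. Suppose that
$$\mathfrak c(2n+l)/m>\mathfrak a/2\qquad\text{or}\qquad\mathfrak cn/m>\mathfrak s.\tag{16}$$
By (14), the condition $|v(y_k)|\le\|x_k-x^*(y_k)\|$ then holds beyond an index that does not depend on $s_0$. Decreasing $s_0$ makes it hold at the remaining indices. So (13) is the actual slow recursion.

If $\nu<2\mathfrak c$, note that $\nu>\mathfrak c$ and choose $\vartheta\in(0,1/2)$ with
$$\nu<\mathfrak c+2\mathfrak c\vartheta<\nu+\epsilon.$$
Let $l\to\infty$ with $n/m\to\vartheta$, so that $l/m\to1/2$. In this case $\nu=\min\{(\mathfrak a+\mathfrak c)/2,\mathfrak c+2\mathfrak s\}$, so (16) holds for large $l$. The exponent in (15) tends to $\mathfrak c+2\mathfrak c\vartheta$, which gives the claim.

If $\nu=2\mathfrak c$, take $w_0=0$ instead. Then $w_k=0$ and $r_k^2=s_k^{2m+2}\asymp k^{-2\mathfrak c(m+1)/m}$. Taking $m$ large gives the claim. ∎

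### C.3. Proof for Part b)

As in [15, Example 3], we use growth along a line of fixed points. Take $x\in\mathbb C$, $y=(s,u)\in\mathbb R^2$, and
$$f=0,\qquad g(x,y)=(s+|x|,\ |x|),\qquad M_{k+1}=\pm i\sigma s_kx_k/|x_k|,$$
with independent fair signs, $x_0=s_0=1$ and $u_0=0$. Then $h(y)=(s,0)$ and $r_k=|u_k|$.

The sequence $s_k$ increases, and $|x_{k+1}|^2=(1-\alpha_k)^2|x_k|^2+\alpha_k^2\sigma^2s_k^2$. So for large $k$ and $3k/2\le j\le2k$, we have $|x_j|\ge c\sigma\sqrt{\alpha_k}\,s_k$. Consequently,
$$s_{2k}\ge c'\sigma k^{1-\mathfrak b-\mathfrak a/2}s_k\ge c'\sigma s_k,$$
where $c,c'>0$ depend only on the step sizes. With $\sigma=2/c'$, the sequence $s_k$ grows at least linearly, and so $|x_k|\to\infty$. Since $u_{k+1}=(1-\beta_k)u_k+\beta_k|x_k|$, we get $r_k\to\infty$. ∎

### C.4. Sharpness of the Exponent 3/4

In C.1, take $l$ even and $n=l/2-1$. For fixed $s$, the path $z(t)=(s,s^le^{-is^nt})$ has $\|e\|=\sqrt2s^{2l-2}$ and $\|Tz\|\ge s^{3l/2-1}$. Letting $s\to0$ shows that this map admits no exponent above $(3l/2-1)/(2l-2)$. This ratio tends to $3/4$ as $l\to\infty$.

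For an example without tameness, put $a_1=1/2$, $\varphi_j=a_j^j$ and $a_{j+1}=\varphi_j^2a_j/8$. In $\mathbb C$, let $h(0)=0$, and let $h(w)=(1-\varphi_j^2-i\varphi_j)w$ on the circle $|w|=a_j$. On that circle,
$$|h(w)|\le(1-\varphi_j^2/4)a_j=a_j-2a_{j+1}.$$
So $h$ is non-expansive on its domain, and Kirszbraun's theorem extends it to the plane. The path $a_je^{-i\varphi_jt}$ has error $\delta_j=a_j^{2j+1}$ and residual at least $a_j^{j+1}=\delta_j^{1/2+o(1)}$.

## Appendix D. Proof for Proposition 4.1

Write $T=\nabla J$ with $J(0)=0$. By (3), $J$ is convex, so $0\le J(y)\le\langle Ty,y\rangle$.

Consider a path as in Theorem 2.7. The gap bound in A.3 gives a time $t_0\le\tau/2$ with $J(z(t_0))\le2q$. Also, $2\frac d{dt}J(z)\le\|e\|^2-\|Tz\|^2$. Therefore
$$\frac1\tau\int_{\tau/2}^\tau\|Tz\|^2\le\frac{4q}\tau+\frac1\tau\int_0^\tau\|e\|^2\le C\Big(\frac{R^2}{\tau^2}+\frac1\tau\int_0^\tau\|e\|^2\Big).$$

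Now repeat the first two parts of B.2, with root-mean-square time averages and with this inequality in place of (4). Lemma 3.3 does not use tameness. The bound (12) still holds, because a matrix with bounded row and column sums is bounded on $\ell^2$.

If $\theta$ is valid, then so is $\min\{2\mathfrak c,\mathfrak d(\theta)\}$. Since $\mathfrak a>2\mathfrak c$ and $\mathfrak s>0$, finitely many rounds show that $2\mathfrak c$ is valid. Finally, $\mathfrak d(2\mathfrak c)>2\mathfrak c$, so $\rho_k$ is bounded. ∎
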